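# Sparse Approximants from a Concave Penalty

Claude

*Autonomous unpublished manuscript*

Makovoz sharpened Maurey's $O(n^{-1/2})$ estimate for sparse approximation in the convex hull of $K\cup(-K)$ by a factor that depends on the covering properties of $K$. We prove his theorem, in Hilbert space and in $L_q$, $1\leqslant q<\infty$, by applying the second derivative test to one explicit function. No sampling or iteration is used, and the sum of the absolute values of the coefficients does not increase. The proof gives a slightly stronger result, with the optimal trade-off between the error and the number of terms. We also show that the number of terms in the original statement needs a correction.

## 1

Let $\Phi=\{\phi_1,\phi_2,\dots\}$ be a bounded sequence in a real Banach space $X$, and let

$$f=\sum_i c_i\phi_i,\qquad \sum_i|c_i|\leqslant 1. \tag{1}$$

We call $g=\sum_i a_i\phi_i$ an *$n$-term approximant* if at most $n$ of the $a_i$ are non-zero and $\sum_i|a_i|\leqslant1$. Statements for arbitrary summable $(c_i)$ follow on dividing by $\sum_i|c_i|$. For $K\subset X$, denote by $\varepsilon_n(K)=\varepsilon_n(K,X)$ the infimum of those $\varepsilon$ for which $K$ is a union of $n$ sets of diameter $\leqslant\varepsilon$.

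The main result of Makovoz [7, Theorems 1 and 2] provides a sparse approximant $g$ with

$$\|f-g\|\leqslant 2\varepsilon_n(\Phi)\,n^{-1/2} \tag{2}$$

if $X$ is a Hilbert space, and with

$$\|f-g\|_q\leqslant C_q\,\varepsilon_n(\Phi,L_2)^{2/q^*}n^{-1/2} \tag{3}$$

if $X=L_q$ over a probability space, $1\leqslant q<\infty$, and $\|\phi_i\|_\infty\leqslant1$. Here $q^*$ is the least even integer $\geqslant q$.

These theorems are stated in [7] for $n$-term approximants. The proofs there produce $2n$ terms for positive $c_i$, and the reduction to positive $c_i$ may double this number. The discrepancy cannot be removed: we shall see that both (2) and (3) are false with $n$ terms. We prove them with $2n$ terms for coefficients of arbitrary signs, and also with $n$ terms when $\varepsilon_n$ is replaced by $\varepsilon_{[n/2]}$.

Makovoz's method is stratified sampling, developed further by Klusowski and Barron [6]. One divides $\Phi$ into small cells, allots a number of samples to each cell, and estimates the moments of the resulting random sum. In $L_q$ this takes a symmetrization and an inequality of Khintchine type. Another route, the basis of the upper bounds of Siegel and Xu [11], is to subtract from each $\phi_i$ a nearby point of a net and apply Maurey's lemma [9] to the differences. This gives only $\sum|a_i|\leqslant3$. It also presupposes Maurey's lemma, which is itself proved by sampling or by a greedy iteration [4, 5].

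Our proof replaces all these steps by one minimization. We add to the squared error a penalty that is concave in each small coefficient. The minimum is low, because the original coefficients are admissible. The minimizer is sparse, because shifting weight between small coefficients of nearby elements would otherwise lower its value. Beyond calculus and the pigeonhole principle we need only Hölder's inequality.

The ingredients have a history. The penalty $s(1-s)$ is a classical means of forcing integer solutions [10], and near zero our penalty is a multiple of Zhang's minimax concave penalty [13]. Shifting weight between two fractional coordinates is the basic step of pivotal sampling [3] and pipage rounding [1]. Tinarrage [12] uses pivotal sampling to sharpen Maurey's variance estimate. The closest work is that of Pieper and Petrosyan [8]. They observe that concave penalties make nearby neurons merge, and prove that local minimizers are finite networks with a controlled error. We have not seen such an argument used to count the terms by covering numbers, or to prove (2) or (3).

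Section 2 contains the minimization argument and settles the Hilbert case. In 3 we check its hypothesis for $L_q$, and in 4 we recover the application to neural networks. The examples in 5 show that our count of terms is essentially the best possible.

## 2

Let $\kappa>0$. We say that $X$ is *$\kappa$-smooth* if for all $x,y\in X$ the following derivative exists and satisfies

$$\frac{d^2}{dt^2}\|x+ty\|^2\Big|_{t=0}\leqslant2\kappa\|y\|^2. \tag{4}$$

A Hilbert space is $1$-smooth, as one sees by expanding the square.

**THEOREM 1.** *Let $X$ be $\kappa$-smooth, let $n,m$ be natural numbers, and let $\varepsilon>\varepsilon_n(\Phi)$. Every $f$ of the form (1) has an $(n+m)$-term approximant $g$ with*

$$\|f-g\|\leqslant\varepsilon\sqrt{\kappa/m}. \tag{5}$$

*Proof.* Put $p(s):=|s|\max(1/m-|s|,\,0)$ and consider

$$F(a):=\Big\|f-\sum_{i=1}^N a_i\phi_i\Big\|^2+\kappa\varepsilon^2\sum_{i=1}^N p(a_i)$$

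on the compact set $B:=\{a\in\mathbf R^N:\sum|a_i|\leqslant1\}$. Since $\sum_i p(c_i)<1/m$, we can fix $N$ so large that $F(c_1,\dots,c_N)<\kappa\varepsilon^2/m$. Let $a$ minimize $F$ on $B$. Then $g:=\sum a_i\phi_i$ satisfies (5), and it remains to count its terms.

Call $a_i$ *small* if $0<|a_i|<1/m$, and suppose that at least $n+2$ coefficients are small. Divide the indices into at most $n$ classes so that $\|\phi_i-\phi_j\|<\varepsilon$ within each class. Let $e_1,\dots,e_N$ be the standard basis of $\mathbf R^N$.

If some class has two small coefficients $a_i,a_j$ of the same sign, put $u:=e_i-e_j$. Otherwise no class has more than two small coefficients. Two different classes then contain small pairs $a_i>0>a_j$ and $a_k>0>a_l$, and we put $u:=(e_i-e_j)-(e_k-e_l)$. In either case,

$$\sum_\nu u_\nu\operatorname{sign}a_\nu=0,\qquad \Big\|\sum_\nu u_\nu\phi_\nu\Big\|^2<\varepsilon^2\sum_\nu u_\nu^2 .$$

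By the first relation, $a+tu\in B$ for all $t$ near $0$. Since $p''=-2$ at each small coefficient, the second relation and (4) give

$$\frac{d^2}{dt^2}F(a+tu)\Big|_{t=0}\leqslant2\kappa\Big\|\sum_\nu u_\nu\phi_\nu\Big\|^2-2\kappa\varepsilon^2\sum_\nu u_\nu^2<0,$$

which is impossible at a minimum.

Thus at most $n+1$ coefficients are small. As $\sum|a_i|\leqslant1$, at most $m$ coefficients have $|a_i|\geqslant1/m$, and if there are exactly $m$ of these, all the others vanish. So $g$ has at most $n+m$ terms. ∎

If $\varepsilon_n(\Phi)=0$, then $\Phi$ has at most $n$ distinct elements and $f$ is its own $n$-term approximant. We disregard this trivial case from now on.

In a Hilbert space, the choice $m=n$, $\varepsilon=2\varepsilon_n(\Phi)$ gives (2) with $2n$ terms. The factor $2$ in (2) can evidently be replaced by any number greater than $1$. For $n\geqslant 2$ we may also apply the theorem to the pair $[n/2]$, $n-[n/2]$, with $\varepsilon=\sqrt2\,\varepsilon_{[n/2]}(\Phi)$. This gives an $n$-term approximant with

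$$\|f-g\|\leqslant2\varepsilon_{[n/2]}(\Phi)\,n^{-1/2}.$$

## 3

Now let $L_q=L_q(D,\mu)$, where $\mu(D)=1$, and suppose that $\|\phi_i\|_\infty\leqslant1$ for all $i$.

**THEOREM 2.** *Let $1\leqslant q<\infty$ and $\max(q,2)\leqslant r<\infty$. For all natural numbers $n,m$, every $f$ of the form (1) has an $(n+m)$-term approximant $g$ with*

$$\|f-g\|_q\leqslant2\sqrt q\;\varepsilon_n(\Phi,L_2)^{2/r}\,m^{-1/2}. \tag{6}$$

For $m=n$ and $r=q^*$ this is (3), with the constant $C_q=2\sqrt q$ that is indicated in [7] as a consequence of finer moment estimates. If $q>2$ is not an even integer, $r=q$ gives a better exponent.

We need the classical smoothness property of $L_q$ (see, e.g., [2]), and include its proof.

**LEMMA 1.** *For $2\leqslant q<\infty$, the space $L_q$ is $(q-1)$-smooth.*

*Proof.* For $x=0$, (4) is clear. Let $x\neq0$ and $I(t):=\int|x+ty|^q\,d\mu$. We may differentiate twice under the integral, since for $|t|\leqslant 1$ both derivatives of the integrand are dominated by $q^2(|x|+|y|)^q$. By Hölder's inequality,

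$$I''(0)=q(q-1)\int|x|^{q-2}y^2\,d\mu\leqslant q(q-1)\|x\|_q^{q-2}\|y\|_q^2 .$$

As $s\mapsto s^{2/q}$ is concave, the chain rule gives

$$(I^{2/q})''(0)\leqslant(2/q)\,I(0)^{2/q-1}I''(0)\leqslant2(q-1)\|y\|_q^2. \qquad\blacksquare$$

*Proof of Theorem 2.* By Lemma 1, the space $X:=L_{\max(q,2)}$ satisfies (4) with $\kappa=q$. Since $|\phi_i-\phi_j|\leqslant2$ almost everywhere,

$$\|\phi_i-\phi_j\|_X\leqslant\|\phi_i-\phi_j\|_r\leqslant2^{1-2/r}\|\phi_i-\phi_j\|_2^{2/r}.$$

Hence $\varepsilon:=2\varepsilon_n(\Phi,L_2)^{2/r}$ exceeds $\varepsilon_n(\Phi,X)$. Now (6) follows from Theorem 1, because $\|f-g\|_q\leqslant\|f-g\|_X$. ∎

For $K\subset L_q$, let $\rho_n^*(f,K)$ be the $L_q$ distance from $f$ to the set of sums $\sum_{i=1}^n a_i\phi_i$ with $\phi_i\in K$ and $\sum|a_i|\leqslant1$. Applying Theorem 2 with the pair $[n/2]$, $n-[n/2]$ to finite convex combinations, and passing to the closure, we obtain the following.

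**COROLLARY.** *Let $q,r$ be as in Theorem 2, and let $K$ lie in the unit ball of $L_\infty$. If $f$ belongs to the $L_q$ closure of $\operatorname{conv}(K\cup(-K))$, then*

$$\rho_n^*(f,K)\leqslant\sqrt{8q}\;\varepsilon_{[n/2]}(K,L_2)^{2/r}\,n^{-1/2},\qquad n\geqslant2. \tag{7}$$

## 4

The change from $\varepsilon_n$ to $\varepsilon_{[n/2]}$ costs only a constant in the application to neural networks. We repeat the argument of [7] to show this.

Let $D\subset\mathbf R^d$ be a bounded open set with normalized Lebesgue measure, and let $\sigma$ be the indicator function of $[0,\infty)$. Put $K:=\{\sigma(vx+b):|v|=1,\ b\in\mathbf R\}$, and let $V$ be the $L_q$ closure of $\operatorname{conv}(K\cup(-K))$. Let $s$ be *sigmoidal*, that is, bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Write $\mathscr A_s:=\{s(vx+b):v\in\mathbf R^d,\ b\in\mathbf R\}$.

**THEOREM 3.** *Let $1\leqslant q<\infty$ and $r=\max(q,2)$. For all $f\in V$ and $n\geqslant1$,*

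$$\rho_n^*(f,\mathscr A_s)\leqslant C(D,q)\,n^{-1/2-1/(rd)}. \tag{8}$$

*Proof.* If $|x|<R$ on $D$, every element of $K$ has parameters with $|v|=1$, $|b|\leqslant R$. This $d$-dimensional cylinder is a union of $n$ pieces of diameter at most $\delta=O(n^{-1/d})$. If $(v,b)$ and $(v',b')$ lie in one piece, the corresponding step functions differ only where $|vx+b|\leqslant(R+1)\delta$. This part of $D$ has measure $O(\delta)$, so $\varepsilon_n(K,L_2)=O(n^{-1/(2d)})$.

By (7), the required bound holds for $\rho_n^*(f,K)$; for $n=1$ one can use $g=0$. Finally, $s(\lambda(vx+b))\to\sigma(vx+b)$ in $L_q$ as $\lambda\to+\infty$, by dominated convergence. Therefore $\rho_n^*(f,\mathscr A_s)\leqslant\rho_n^*(f,K)$. ∎

Since $r\leqslant q^*$, this contains Theorem 3 of [7]. The exponent in (8) was obtained in [11], with $\sum|a_i|$ bounded by a constant in place of $1$.

## 5

It remains to justify our remarks on the number of terms. The lower bounds below hold without any restriction on the size of the coefficients of $g$.

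**THEOREM 4.** (a) *For all integers $n\geqslant1$, $m\geqslant0$, there are a set $\Phi$ in a Hilbert space with $\varepsilon_n(\Phi)\leqslant\sqrt2$, and an $f$ of the form (1), such that every linear combination $g$ of at most $n+m$ elements of $\Phi$ satisfies*

$$\|f-g\|\geqslant\frac1{4\sqrt{m+1}}.$$

(b) *For no $q\in[1,\infty)$ is there a constant $C_q$ such that (3) can always be achieved with $n$ terms.*

By (a), the factor $m^{-1/2}$ in Theorem 1 is optimal up to an absolute constant for all $n$ and $m$. The case $m=0$ shows that (2) fails with $n$ terms for every $n>128$.

*Proof.* (a) Let $\Phi$ be an orthogonal system consisting of $n-1$ vectors of length $n$ and $2m+2$ unit vectors. Placing the unit vectors in one set and each long vector in a set of its own, we see that $\varepsilon_n(\Phi)\leqslant\sqrt2$. Define $f$ by giving each long vector the coefficient $1/(2n)$ and each unit vector the coefficient $1/(4m+4)$.

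If $g$ omits a long vector, then $\|f-g\|\geqslant1/2$. Otherwise it omits at least $m+1$ unit vectors, and $\|f-g\|\geqslant\sqrt{m+1}/(4m+4)$.

(b) Let $D=[0,1]$ and $n\geqslant2$. Take orthogonal functions $w_1,\dots,w_n$ with values $\pm1$ on $[0,1/2]$ and $0$ elsewhere. For $q\geqslant2$, let $h$ be the indicator function of a subinterval of $(1/2,1]$ of length $n^{-q}$. For $q<2$, let $h=2^{1/q}/n$ on $(1/2,1]$ and $h=0$ elsewhere. In both cases $0\leqslant h\leqslant1$ and $\|h\|_q=1/n$. Put

$$\Phi:=\{w_1+h,\ w_1-h,\ w_2,\dots,w_n\},\qquad f:=\frac{w_1+h}4+\frac{w_1-h}4+\frac1{2n}\sum_{j=2}^n w_j .$$

A combination $g$ with $n$ terms omits an element of $\Phi$. If it omits $w_j$, $j\geqslant2$, then

$$\|f-g\|_q\geqslant\Big|\int(f-g)\,w_j\Big|=\frac1{4n}.$$

If it omits one of $w_1\pm h$, let $\alpha$ be the coefficient of the other. Integration against $w_1$ gives $\|f-g\|_q\geqslant|1/2-\alpha|/2$, and restriction to $(1/2,1]$ gives $\|f-g\|_q\geqslant|\alpha|/n$. One of these two bounds is at least $1/(4n)$.

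On the other hand, $\varepsilon_n(\Phi,L_2)\leqslant2\|h\|_2$. Hence $\varepsilon_n(\Phi,L_2)^{2/q^*}$ is $O(1/n)$ for $q<2$, and $O(n^{-q/q^*})$ for $q\geqslant2$. In the latter case $q^*<q+2\leqslant2q$. So in both cases the right-hand side of (3) is $o(1/n)$, and (3) fails for large $n$. ∎
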